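# How many weights to undo the noise: Exact Exponents for Score Networks in Denoising Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Reu, Vargas, Kerekes and Bronstein proved that a denoising diffusion with a neural drift of polynomial size samples a smooth target to KL error $\varepsilon$. Their proof assumes that the density of the target and its gradient already have small networks. We remove that assumption and determine the resulting dependence on the dimension $d$. For targets with Fisher information at most $J$ and bounded $\chi^2$-divergence relative to the Gaussian, ReLU networks with $d^{\lfloor J/2\varepsilon\rfloor+o(1)}$ parameters and polylogarithmic depth achieve integrated score error $\varepsilon$. Unless $J/2\varepsilon$ is an integer, this exponent is optimal, even if only the generated distribution is required to be accurate. The main tool is a logarithmic Sobolev inequality whose constant improves by the factor $k+1$ once boundedly many polynomials of degree $k$ are accounted for. When the density does have a small network, we recover the earlier polynomial bound without a lower bound on the density, Lipschitz conditions, or an approximation of its gradient.

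## 1 Introduction

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and let $\pi=f\gamma$ be a target distribution. A denoising diffusion model samples $\pi$ by reversing an Ornstein–Uhlenbeck (OU) process, with a neural network in place of the score. We ask how large this network has to be.

Reu et al. (2024, Proposition 3.1), adapting Tzen and Raginsky (2019), obtain KL error $\varepsilon$ with size $\mathrm{poly}(1/\varepsilon,d,L,1/c)$. Besides a condition on the activation function, they make two assumptions.

- **(R)** The functions $f$ and $\nabla f$ are $L$-Lipschitz, and $f\ge c>0$.
- **(N)** For all $R,\delta>0$, some network of size $\mathrm{poly}(1/\delta,d,L,R)$ approximates $f$, and its gradient approximates $\nabla f$, within $\delta$ on the ball of radius $R$.

Assumption (N) places the absence of a curse of dimensionality among the hypotheses. It leaves open what regularity alone can give. Our contributions are as follows.

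- We delete (N) and weaken (R) to two integral bounds. The size remains polynomial in $d$, with exponent $\lfloor J/2\varepsilon\rfloor$, where $J$ bounds the Fisher information (Theorem 3.1).
- We prove a matching lower bound for deep networks (Theorem 3.2). Under (R) alone, the optimal exponent has order $\min(L,L^2)/\varepsilon$.
- We prove a graded logarithmic Sobolev inequality, which explains the exponent (Proposition 3.8).
- If $f$ has a network approximation in Hellinger distance, we obtain a size that is polynomial in $1/\varepsilon$ as well (Theorem 3.4). This implies the proposition of Reu et al., with no dependence on $c$.
- We show that the OU and pinned Brownian models have the same optimal exponent (Section 4).

Other score approximation theorems use different hypotheses or a different regime. Cole and Lu (2024) assume that $\log f$ has a network approximation. Chen et al. (2023) assume low-dimensional structure. Oko et al. (2023), Fu and Lee (2025) and Liu et al. (2026) give rates for fixed dimension. Dogariu and Bruna (2026) prove lower bounds of the form $d^{\mathrm{poly}(1/\varepsilon)}$ for two-layer approximations of the score. Our lower bound allows depth and does not require the drift to resemble the score.

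In $L^2$ approximation, it is known that low-degree truncation gives polynomial size at fixed accuracy (Hsu et al., 2021). Corollary 3.6 uses that idea, but loses constants and a logarithm in the exponent. To our knowledge, the exact exponent and the inequality behind it are new.

## 2 Background – Denoising Diffusions, Targets and Networks

### 2.1 Time reversal and the score loss

The forward process is $dx_t=-x_t\,dt+\sqrt2\,d\mathsf W_t$ with $x_0\sim\pi$. Put $\sigma_t^2=1-e^{-2t}$ and
$$U_tg(x)=\mathbb E\,g(e^{-t}x+\sigma_tZ),\qquad Z\sim\gamma .$$
The law of $x_t$ is $p_t=(U_tf)\gamma$. We call $s_t=\nabla\log U_tf$ the score. It differs from the score relative to Lebesgue measure by the known term $x$.

A bounded measurable field $v:\mathbb R^d\times[0,\infty)\to\mathbb R^d$ defines the sampler
$$d\hat y_t=\big(-\hat y_t+2v(\hat y_t,T-t)\big)dt+\sqrt2\,d\mathsf W_t,\qquad \hat y_0\sim\mu_0. \tag{1}$$
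Let $\mathbf Q$ be its path law and $\mathbf P$ the law of $(x_{T-t})_{t\le T}$. If $\mathrm{KL}(\pi\|\gamma)<\infty$, time reversal and Girsanov's theorem (Föllmer, 1985; Léonard, 2012) give
$$\mathrm{KL}(\mathbf P\|\mathbf Q)=\mathrm{KL}(p_T\|\mu_0)+\int_0^T\!\!\int|s_t-v(\cdot,t)|^2dp_t\,dt. \tag{2}$$
We therefore use the loss
$$\mathcal L_\pi(v)=\int_0^\infty\!\!\int|s_t-v(\cdot,t)|^2dp_t\,dt .$$

The relative Fisher information is $\mathcal I(\pi)=4\int|\nabla\sqrt f|^2d\gamma$. The following bounds are standard (Bakry et al., 2014):
$$\int|s_t|^2dp_t\le e^{-2t}\mathcal I(\pi),\qquad \mathrm{KL}(p_t\|\gamma)\le\tfrac12e^{-2t}\mathcal I(\pi). \tag{3}$$

If $\mu_0=p_T$, as in Reu et al., then (2) and data processing give $\mathrm{KL}(\pi\|\mathrm{Law}(\hat y_T))\le\mathcal L_\pi(v)$ for every $T$. If $\mu_0=\gamma$, we write $\mu^{v,T}=\mathrm{Law}(\hat y_T)$, and we have
$$\mathrm{KL}(\pi\|\mu^{v,T})\le\mathcal L_\pi(v)+\tfrac12e^{-2T}\mathcal I(\pi). \tag{4}$$

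### 2.2 Targets

Norms $\|\cdot\|_q$ of functions refer to $\gamma$. For $J>0$ and $M\ge1$, let
$$\mathcal C_d(J,M)=\{\pi=f\gamma:\ \mathcal I(\pi)\le J,\ \|f\|_2^2\le M\}.$$
Densities in this class may vanish and need not be continuous.

Let $\mathcal S_d(L,c)$ be the class defined by (R), and put $\lambda=\min(L,L^2)$. Then
$$\mathcal S_d(L,c)\subset\mathcal C_d(10\lambda,\,1+L^2). \tag{5}$$
Indeed, Poincaré's inequality gives $\operatorname{Var}_\gamma f\le L^2$. Also $0\le f(x-\nabla f(x)/L)\le f(x)-|\nabla f(x)|^2/2L$, so $|\nabla f|^2/f\le2L$ and $\mathcal I(\pi)\le 2L$. If $L\le1$, Chebyshev's inequality gives $\gamma(f<\frac12)\le4L^2$, and so $\mathcal I(\pi)\le2L^2+8L^3\le10L^2$.

### 2.3 Networks

A ReLU network is an acyclic graph in which each node computes an affine function, possibly followed by a ReLU. For $W,D\ge1$ and $B\ge2$, let $\mathcal N_d(W,D,B)$ consist of the networks $v$ such that

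- there are at most $W$ nonzero parameters and the depth is at most $D$;
- all parameters and all output coordinates are bounded by $B$ in absolute value.

We measure this family by the usual capacity $WD\log(dWB)$. For a class $\mathcal T$ of targets, $\mathrm{Cost}(\mathcal T,\varepsilon)$ is the infimum of the capacity over all $(W,D,B)$ and horizons $T\le B$ with the following property: every $\pi\in\mathcal T$ has some $v\in\mathcal N_d(W,D,B)$ with $\mathrm{KL}(\pi\|\mu^{v,T})\le\varepsilon$. When $D$ and $\log B$ are $d^{o(1)}$, the capacity and $W$ have the same exponent in $d$.

## 3 Expressiveness and Optimality Results

We state the main results first and then the tools used to obtain them. Proofs are in the appendices.

**Theorem 3.1 (upper bound).** Let $J,\varepsilon>0$, $M\ge1$ and $k=\lfloor J/2\varepsilon\rfloor$. There is $C=C(J,M,\varepsilon)$ such that the following holds with $\Lambda=C\log^C(3d)$. For every $d$ and every $\pi\in\mathcal C_d(J,M)$, some $v\in\mathcal N_d(\Lambda d^k,\Lambda,e^\Lambda)$ satisfies
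$$\mathcal L_\pi(v)\le\varepsilon\qquad\text{and}\qquad\mathrm{KL}(\pi\|\mu^{v,T})\le\varepsilon\quad\text{for all }T\ge C.$$

**Theorem 3.2 (lower bound).** Let $k\ge1$ be an integer and $\varepsilon>0$. Suppose that either

(a) $\mathcal T_d=\mathcal C_d(J,M)$, with $k<J/2\varepsilon$ and $M>e^{2\varepsilon}$; or

(b) $\mathcal T_d=\mathcal S_d(L,c)$, with $c\le\frac12$, $\varepsilon\le\frac1{60}$ and $k\le\lambda/(60\varepsilon)$.

Then there is $\kappa>0$ such that $\mathrm{Cost}(\mathcal T_d,\varepsilon)\ge\kappa d^k$ for all large $d$.

Together with (5), these theorems give the following.

**Corollary 3.3 (the exponent).** If $M>e^{2\varepsilon}$ and $J/2\varepsilon$ is not an integer, then
$$\lim_{d\to\infty}\frac{\log\mathrm{Cost}(\mathcal C_d(J,M),\varepsilon)}{\log d}=\Big\lfloor\frac J{2\varepsilon}\Big\rfloor .$$
If $c\le\frac12$ and $\varepsilon\le\frac1{60}$, then
$$d^{\lfloor\lambda/(60\varepsilon)\rfloor-o(1)}\le\mathrm{Cost}(\mathcal S_d(L,c),\varepsilon)\le d^{\lfloor5\lambda/\varepsilon\rfloor+o(1)}.$$

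Regularity alone thus gives polynomial dependence on $d$, but cannot give a bound that is jointly polynomial in $d$ and $1/\varepsilon$. A weak form of (N) is enough for such a bound.

**Theorem 3.4 (approximable densities).** Let $\pi\in\mathcal C_d(J,M)$ and $0<\varepsilon\le\frac12$. Suppose that a network $\hat f\ge0$ with $S$ parameters and any continuous activations satisfies
$$\big\|\sqrt f-\sqrt{\hat f}\big\|_2^2\le\delta_0:=\frac{\varepsilon}{100\log(100M/\varepsilon)} .$$
Then $\mathcal L_\pi(v)\le\varepsilon$ for a bounded network $v$, built from copies of $\hat f$ and ReLU nodes, with at most
$$(M/\varepsilon)^C\,d\,(S+d)\log^C(3d+J)$$
parameters. Here $C$ is absolute.

**Remark 3.5.** Theorem 3.4 implies Proposition 3.1 of Reu et al. Under (R) we have $f(x)\le b(|x|):=1+L(|x|+\sqrt d)$. Clip the network given by (N) to $[0,b(R)]$. Then
$$\big\|\sqrt f-\sqrt{\hat f}\big\|_2^2\le\|f-\hat f\|_1\le\delta+\mathbb E\big[b(|Z|);|Z|>R\big]\le\delta+\frac{(1+2L\sqrt d)\sqrt d}R .$$
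By (5), polynomial values of $R$ and $1/\delta$ suffice. The resulting size is $\mathrm{poly}(1/\varepsilon,d,L)$, whether one counts neurons or parameters. Neither $c$ nor the approximation of $\nabla f$ is used.

The constant in Theorem 3.1 comes from a compactness argument. At the price of a larger exponent, we also have an explicit bound.

**Corollary 3.6.** For $0<\varepsilon\le\frac12$, every $\pi\in\mathcal C_d(J,M)$ has a bounded ReLU network $v$ with $\mathcal L_\pi(v)\le\varepsilon$ and at most $(2d)^{C(1+J/\varepsilon)\log(M/\varepsilon)}$ parameters, where $C$ is absolute.

### 3.1 Prior Work – Flat Gaussian Polynomials

A Gaussian polynomial of bounded degree is close to a polynomial in boundedly many nearly Gaussian chaoses. This principle is due to De and Servedio (2014). See De et al. (2017) for an application to dimension reduction, and Herry et al. (2024) for a sequential form. We need a version that keeps track of gradients, and we include its short proof.

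An element of the $j$-th Wiener chaos on $\mathbb R^d$ has the form $I_j(A)$, where $A$ is a symmetric $j$-tensor and $\|I_j(A)\|_2^2=j!\,\|A\|^2$. Tensor norms are Hilbert–Schmidt unless stated otherwise.

Fix dimensions $d_n$ and a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathcal P_K$ be the space of $L^2$-bounded sequences $(P_n)$ of polynomials of degree at most $K$ on $\mathbb R^{d_n}$, modulo sequences with $\lim_{\mathcal U}\|P_n\|_2=0$. Write $\mathbb EP=\lim_{\mathcal U}\int P_n\,d\gamma$. As an ultraproduct of Hilbert spaces, $\mathcal P_K$ is a Hilbert space. It splits into chaoses, $\mathcal P_K=\bigoplus_{j\le K}\mathcal H_j$.

For $j\ge1$, call $(I_j(A_n))\in\mathcal H_j$ *flat* if, for each $1\le r<j$, the operator norm of $A_n$ as a $d_n^r\times d_n^{j-r}$ matrix tends to $0$ along $\mathcal U$. The flat elements of $\mathcal H_j$ form a linear subspace.

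**Lemma 3.7.** Products and the pairing $\nabla P\cdot\nabla Q$ are well defined and continuous from $\mathcal P_j\times\mathcal P_l$ to $\mathcal P_{j+l}$. Moreover:

(a) Let $P_1,\dots,P_m$ be orthonormal flat elements of degrees $k_1,\dots,k_m$. Then $\nabla P_i\cdot\nabla P_l=k_i\mathbf 1_{i=l}$. Their joint law converges along $\mathcal U$, with all moments, to the standard Gaussian law $\gamma_m$ on $\mathbb R^m$.

(b) Let $\mathcal A_K$ be the span of $1$ and the products of flat elements with total degree at most $K$. Then $\mathcal A_K$ is dense in $\mathcal P_K$.

### 3.2 Regularity – A Graded Logarithmic Sobolev Inequality

For $0<a\le1$, define
$$\theta(s)=a+\frac s{1+as}\in[a,2/a],\qquad s\ge0 .$$
For positive integrable $g$, let $\pi_g=g\gamma/\int g\,d\gamma$.

**Proposition 3.8.** Given $J,M,\delta>0$ and an integer $k\ge0$, there are $a\in(0,1]$ and $m\in\mathbb N$ with the following property. For every $d$ and every $\pi\in\mathcal C_d(J,M)$, there exist

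- polynomials $P_1,\dots,P_m$ on $\mathbb R^d$ of degree at most $k$, with $\|P_i\|_2\le1$, and
- a polynomial $G\ge0$ on $\mathbb R^m$, with degree and coefficients bounded by $m$,

such that $g=\theta(G(P_1,\dots,P_m))$ satisfies
$$\mathrm{KL}(\pi\|\pi_g)\le\frac J{2(k+1)}+\delta .$$

For $k=0$ this is the inequality of Gross (1975). The idea of applying his inequality conditionally on selected features appears in Zahm et al. (2022), where the features are linear and the constant stays $\frac12$. Here, by Lemma 3.7(a), each feature left out carries a weight of at least $k+1$ in the Fisher information.

The proof uses the following facts about $\Phi(s,t)=s\log(s/t)-s+t$, where $\Phi(0,0)=0$.

**Lemma 3.9.** For $s,t\ge0$:

(i) $\Phi(\theta(s),\theta(t))\le\Phi(s,t)$;

(ii) $\Phi(\theta(s),\theta(t))\le(2+\log(2/a^2))(\sqrt s-\sqrt t)^2$.

(iii) If $\|f\|_2^2\le M$ and $a\le g\le2/a$, then $\mathrm{KL}(\pi\|\pi_g)\le\int\Phi(\theta(f),g)\,d\gamma+8M\sqrt a$.

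### 3.3 Packing and Covering Numbers

The lower bound compares a large family of nearly uncorrelated targets with a cover of the available samplers.

**Lemma 3.10 (packing).** Let $k\ge1$ and $0<\eta<1$. Let $F\in C^2(\mathbb R)$ be positive, with $F,1/F,F',F''$ bounded and $\int F\,d\gamma_1=1$. For large $d$ there is a family of at least $\frac14\exp\big(\frac{\eta^2}2\binom dk\big)$ densities $f_i\in C^2(\mathbb R^d)$ such that, uniformly in $i\ne l$ as $d\to\infty$,
$$\inf f_i\ge\inf F-o(1),\quad \sup|\nabla f_i|\le\sqrt k\,\|F'\|_\infty+o(1),\quad\sup\|\nabla^2f_i\|_{\rm op}\le k\|F''\|_\infty+o(1),$$
$$\mathcal I(f_i\gamma)\to k\!\int\frac{F'^2}F\,d\gamma_1,\qquad\int f_i\log f_i\,d\gamma\to\int F\log F\,d\gamma_1,$$
$$\|f_i\|_2^2\to1+\operatorname{Var}_{\gamma_1}F,\qquad\int f_if_l\,d\gamma\le1+\eta\operatorname{Var}_{\gamma_1}F+o(1).$$

**Lemma 3.11 (covering).** Let $0<\beta<1$ and $T\le B$. The family $\mathcal N_d(W,D,B)$ splits into at most $\exp(CWD\log(dWB/\beta))$ cells, where $C$ is absolute, such that the laws $\mu^{v,T}$ within each cell are pairwise $\beta$-close in total variation.

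### 3.4 Score Approximation Results

Three lemmas turn a density approximation into a score network. The first is the usual entropy dissipation bound. The second is the standard estimate for self-normalised importance sampling. Replacing the semigroup by a frozen Monte Carlo average is the idea of Tzen and Raginsky. We need it only in mean square, so no uniform law of large numbers is required.

**Lemma 3.12.** If $g$ is measurable with $a\le g\le2/a$, then $s^g_t=\nabla\log U_tg$ satisfies $\mathcal L_\pi(s^g)\le\mathrm{KL}(\pi\|\pi_g)$.

**Lemma 3.13.** Let $(Y_i,\Psi_i)_{i\le N}$ be independent copies of $(Y,\Psi)\in[a,2/a]\times\mathbb R^d$. Then
$$\mathbb E\Big|\frac{\sum_i\Psi_i}{\sum_iY_i}-\frac{\mathbb E\Psi}{\mathbb EY}\Big|^2\le\frac{6\,\mathbb E|\Psi|^2}{a^4N}.$$

For $0<\delta\le\frac12$, put
$$\tau=\frac\delta{1+J},\quad T_1=2+\tfrac12\log\frac1\tau,\quad r=\frac{5dM}{\tau\delta},\quad\Omega=[-r-1,r+1]^d\times[\tau,T_1],$$
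and write $\|w\|_\Omega^2=\iint_\Omega|w|^2dp_t\,dt$.

**Lemma 3.14 (localisation).** Let $\pi\in\mathcal C_d(J,M)$, and let $w$ be a network whose coordinates are bounded by $R$ on $\Omega$. Adding $O(1)$ layers and $O(d)$ parameters of magnitude $O(R+r)$ gives a network $v$ with
$$\mathcal L_\pi(v)\le\|s-w\|_\Omega^2+4\delta .$$
This network vanishes outside $\Omega$, and its coordinates are bounded by $R$.

## 4 Comparison with Pinned Brownian Motion

Reu et al. conjecture that OU scores are easier to approximate than the drift of the pinned Brownian, or Föllmer, sampler
$$dX_u=b(X_u,u)\,du+d\mathsf W_u,\qquad X_0=0,\quad u\in[0,1].$$
Their experiments support the conjecture. Any such advantage, however, does not affect the worst-case exponent.

**Corollary 4.1.** Corollary 3.3 also holds when Cost is defined using $\mathrm{Law}(X_1)$ with $b\in\mathcal N_d(W,D,B)$.

*Proof.* The lower bound uses the sampler only through Lemma 3.11, whose proof applies with Brownian motion in place of the stationary OU process.

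For the upper bound, put $u=e^{-2t}$. The Föllmer drift is $b^*(x,u)=u^{-1/2}s_t(x/\sqrt u)$, and under this drift $X_u/\sqrt u\sim p_t$. Hence the drift $b(x,u)=u^{-1/2}v(x/\sqrt u,t)$ has path divergence
$$\tfrac12\int_0^1\mathbb E|b^*-b|^2(X_u,u)\,du=\mathcal L_\pi(v).$$
If $k=0$, take $b=0$. Otherwise take $v$ from the proof of Theorem 3.1. It has $\mathcal L_\pi(v)\le\varepsilon-\delta$, vanishes outside $\Omega$, and has Lipschitz constant $\exp(\mathrm{polylog}\,d)$.

The field $b$ is unchanged if we first clip $x$ to $[-r-1,r+1]^d$ and $u$ to $[e^{-2T_1},1]$. On this set, the change of variables and the final products can be computed to accuracy $\exp(-\mathrm{polylog}\,d)$ with $d\,\mathrm{polylog}\,d$ parameters and polylogarithmic depth. For this, use Appendix C.2 and the Taylor series of $\log u$ on a fixed interval. The margin $\delta$ absorbs the resulting uniform error. ∎

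## 5 Conclusion

At fixed accuracy, bounded Fisher information and bounded $\chi^2$-divergence suffice for score networks of size polynomial in the dimension. The optimal degree increases by one each time $\varepsilon$ falls below a threshold $J/2k$. An approximability assumption is needed only to make the size polynomial in $1/\varepsilon$ as well.

We have not determined the exponent exactly at the thresholds, and our proof gives no value for the constant in Theorem 3.1. Like the results they extend, our theorems concern the existence of networks for continuous-time samplers. They do not address training.

## A Regularity Results

We use two standard facts (Nourdin and Peccati, 2012, Chapter 2). The first is hypercontractivity: $\|P\|_4\le3^{K/2}\|P\|_2$ for polynomials of degree at most $K$. The second is the product formula
$$I_j(A)I_l(A')=\sum_{r=0}^{j\wedge l}r!\binom jr\binom lr I_{j+l-2r}(A\otimes_rA').$$
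Here $\otimes_r$ contracts $r$ pairs of indices, and tensors are symmetrised before $I$ is applied.

The operator $\mathsf N=x\cdot\nabla-\Delta$ multiplies the $j$-th chaos by $j$, and
$$2\nabla P\cdot\nabla Q=P\,\mathsf NQ+Q\,\mathsf NP-\mathsf N(PQ). \tag{6}$$
Consequently
$$\nabla I_j(A)\cdot\nabla I_l(A')=\sum_{r=1}^{j\wedge l}r\cdot r!\binom jr\binom lr I_{j+l-2r}(A\otimes_rA'). \tag{7}$$

### A.1 Proof of Lemma 3.7

Continuity of products follows from hypercontractivity and Hölder's inequality. Continuity of the gradient pairing then follows from (6).

(a) Apply (7) to flat elements of degrees $j\ge l$. For $r<j$, the norm of $A_n\otimes_rA_n'$ is at most $\|A_n'\|$ times the corresponding operator norm of $A_n$, so it tends to $0$. The only other term has $r=j=l$ and is the constant $j\,\mathbb E[I_j(A)I_j(A')]$. This proves the gradient identity.

For any polynomial $F$, Gaussian integration by parts and the chain rule now give
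$$\mathbb E[P_iF(P)]=k_i^{-1}\mathbb E[\nabla P_i\cdot\nabla(F(P))]=\mathbb E[(\partial_iF)(P)].$$
This recursion determines all joint moments, and they are those of $\gamma_m$. The Gaussian law is determined by its moments, so the laws converge.

(b) We use induction on $K$, the case $K=0$ being clear. Suppose that $P=(P_n)\in\mathcal P_K$ is orthogonal to $\mathcal A_K$. By induction it is orthogonal to $\mathcal P_{K-1}$, so we may take $P_n=I_K(A_n)$.

Let $1\le r<K$. Since $\mathcal A_r\mathcal A_{K-r}\subset\mathcal A_K$, induction and continuity show that $P$ is orthogonal to every product of an element of $\mathcal H_r$ and an element of $\mathcal H_{K-r}$. The product formula gives
$$\int I_K(A_n)I_r(A_n')I_{K-r}(A_n'')\,d\gamma=K!\,\langle A_n,A_n'\otimes A_n''\rangle .$$
Take $A_n'$ and $A_n''$ to be top singular vectors of $A_n$. It follows that $P$ is flat. Thus $P\in\mathcal A_K$, and so $P=0$. ∎

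### A.2 Proof of Lemma 3.9

We have $0<\theta'\le1$ and $y\theta'(y)\le\theta(y)$. Part (i) follows by comparing
$$\Phi(s,t)=\int_t^s\frac{s-y}y\,dy\qquad\text{and}\qquad\Phi(\theta(s),\theta(t))=\int_t^s(\theta(s)-\theta(y))\frac{\theta'(y)}{\theta(y)}\,dy .$$

For (ii), the same two inequalities show that $y\mapsto\sqrt{\theta(y^2)}$ is $1$-Lipschitz. It remains to apply the classical comparison
$$\Phi(y^2,1)\le(2+2\log_+y)(y-1)^2$$
with $y^2=\theta(s)/\theta(t)\le2/a^2$. To check this comparison, subtract the left side from the right. The difference and its derivative vanish at $y=1$. For $y\le1$ its derivative is $4(y-1-y\log y)\le0$. For $y\ge1$ its second derivative is $6-4/y-2/y^2\ge0$.

For (iii), the inequality $\log z\le z-1$ gives $\mathrm{KL}(\pi\|\pi_g)\le\int\Phi(f,g)\,d\gamma$. For $t\in[a,2/a]$, consider
$$\Phi(s,t)-\Phi(\theta(s),t)=\int_{\theta(s)}^s\log(y/t)\,dy .$$
If $s\ge\theta(s)$, this is at most
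$$\frac{as^2}{1+as}\Big(\log(1+as)+2\log\frac1a\Big)\le as^2\Big(1+2\log\frac1a\Big).$$
If $s<\theta(s)$, the interval has length at most $a$, so the expression is at most
$$\int_0^a\log\frac2{ay}\,dy\le a\Big(2+2\log\frac1a\Big).$$
Both bounds are at most $4\sqrt a\,(1+s^2)$. Put $s=f$ and integrate, using $M\ge1$. ∎

### A.3 Proof of Proposition 3.8

Fix $a$ with $8M\sqrt a\le\delta/2$. The map $y\mapsto\Phi(\theta(y^2),t)$ has derivative $2y(1+ay^2)^{-2}\log(\theta(y^2)/t)$. It is therefore $C_a$-Lipschitz on $\mathbb R$, uniformly in $t\in[a,2/a]$. Choose $\eta>0$ such that
$$\frac2{k+1}\Big(\frac{\sqrt J}2+\eta\Big)^2+2C_a\eta<\frac J{2(k+1)}+\frac\delta2 . \tag{8}$$

Suppose that no $m$ works. Then for every $n$ there are $d_n$ and $\pi_n=f_n\gamma\in\mathcal C_{d_n}(J,M)$ for which the conclusion fails with $m=n$.

*Step 1: reduction to finitely many variables.* Let $u_n=\sqrt{f_n}$, and let $u_n^K$ be its projection onto polynomials of degree at most $K$. The Hermite expansion gives
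$$\|\nabla u_n^K\|_2^2\le\frac J4,\qquad\|u_n-u_n^K\|_2^2\le\frac J{4(K+1)} . \tag{9}$$
Fix $K\ge1$ so that the last quantity is at most $\eta^2$.

By Lemma 3.7(b), some element of $\mathcal A_K$ lies within $\eta/\sqrt K$ of $(u_n^K)$. After Gram–Schmidt in each degree, this element has the form $F(P_1,\dots,P_q)$. Here $F$ is a fixed polynomial and the $P_i$ are orthonormal flat elements, of degrees $k_i$. Choose representatives $P_{i,n}$ of norm one, and write $P_n=(P_{i,n})_{i\le q}$.

On $\mathcal P_K$ we have $\mathbb E|\nabla Q|^2\le K\,\mathbb EQ^2$. Hence (9) and Lemma 3.7(a) give
$$\lim_{\mathcal U}\|u_n-F(P_n)\|_2\le2\eta,\qquad\sum_ik_i\int(\partial_iF)^2d\gamma_q=\mathbb E|\nabla(F(P))|^2\le\Big(\frac{\sqrt J}2+\eta\Big)^2 . \tag{10}$$

*Step 2: averaging out the variables of high degree.* Write $y=(y',y'')\in\mathbb R^q$, where $y'$ consists of the coordinates with $k_i\le k$. Define
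$$G(y')=\int F(y',y'')^2\,d\gamma(y'').$$
This is a nonnegative polynomial. Apply Gross's inequality $\mathrm{Ent}_\gamma(h^2)\le2\int|\nabla h|^2d\gamma$ in the variable $y''$, and integrate over $y'$. By (10),
$$\int\Phi(F^2,G)\,d\gamma_q\le2\sum_{i:\,k_i>k}\int(\partial_iF)^2d\gamma_q\le\frac2{k+1}\Big(\frac{\sqrt J}2+\eta\Big)^2 . \tag{11}$$

*Step 3: return to $\mathbb R^{d_n}$.* Let $g_n=\theta(G(P_n'))$, where $P_n'$ consists of the $P_{i,n}$ with $k_i\le k$. The function $\Phi(\theta(F^2),\theta(G))$ is bounded and continuous. The Lipschitz bound, (10) and Lemma 3.7(a) therefore give
$$\lim_{\mathcal U}\int\Phi(\theta(f_n),g_n)\,d\gamma\le\int\Phi(\theta(F^2),\theta(G))\,d\gamma_q+2C_a\eta .$$
By Lemma 3.9(i), (11) and (8), the right side is less than $J/(2(k+1))+\delta/2$. Lemma 3.9(iii) now shows that
$$\mathrm{KL}(\pi_n\|\pi_{g_n})\le\frac J{2(k+1)}+\delta$$
for infinitely many $n$. The polynomial $G$ does not depend on $n$. After adding unused variables, it is admissible with $m=n$ for all large $n$. This is a contradiction. ∎

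## B Packing and Covering Number Results

### B.1 Proof of Lemma 3.10

*Step 1: many flat polynomials.* For independent uniform signs $\xi_S$, indexed by the $k$-element subsets of $[d]$, put
$$P_\xi(x)=\binom dk^{-1/2}\sum_S\xi_S\prod_{j\in S}x_j=I_k(A).$$
Then $\|P_\xi\|_2=1$, and the entries of $A$ are $O(d^{-k/2})$. For $1\le r<k$,
$$\|A\otimes_rA\|^2=\sum_{\alpha,\alpha'\in[d]^{k-r}}\ \sum_{\beta,\beta'\in[d]^r}A_{\alpha\beta}A_{\alpha'\beta}A_{\alpha'\beta'}A_{\alpha\beta'} .$$
If all $2k$ indices are distinct, the term contains four independent signs and has mean zero. There are $O(d^{2k-1})$ other terms, each of size $O(d^{-2k})$. So at least half of the sign vectors satisfy
$$\sum_{1\le r<k}\|A\otimes_rA\|^2\le C_k/d. \tag{12}$$

For fixed $\xi'$, Hoeffding's inequality bounds the probability of $|\int P_\xi P_{\xi'}d\gamma|>\eta$ by $2\exp(-\frac{\eta^2}2\binom dk)$. Take a maximal family of polynomials that satisfy (12) and have pairwise correlations in $[-\eta,\eta]$. By maximality it has at least $\frac14\exp(\frac{\eta^2}2\binom dk)$ members.

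The squared operator norm of $A$ is at most $\|A\otimes_rA\|$. Thus any sequence of members with $d\to\infty$ is flat along every ultrafilter. By Lemma 3.7(a), uniformly over the family, $P$ converges in law to $\gamma_1$ and $|\nabla P|^2\to k$ in $L^2$. Moreover, every limit law of a pair of distinct members is a standard Gaussian pair with correlation in $[-\eta,\eta]$.

We also have $\int\|(\nabla^2P)^2\|^2d\gamma\to0$ uniformly. Indeed, the $(i,j)$ entry of $(\nabla^2P)^2$ is $\nabla\partial_iP\cdot\nabla\partial_jP$, and $\partial_iP=kI_{k-1}(A_{i\cdot})$. Apply (7) and sum the squared norms over $i,j$. The result is at most a constant times the left side of (12).

*Step 2: a cutoff with small derivatives.* Define
$$Q=(|\nabla P|^2-k)^2+\|(\nabla^2P)^2\|^2,\qquad V=\sum_{j=0}^{4k}\|\nabla^jQ\|^2 .$$
The polynomial $Q$ has degree at most $4k$, and $\|Q\|_1\to0$. Hypercontractivity and Hölder's inequality give $\|Q\|_2\to0$. Since $\int\|\nabla^jQ\|^2d\gamma\le(4k)^j\|Q\|_2^2$, there are numbers $\rho=\rho_d\to0$, with $\rho>0$, such that $\int V\,d\gamma\le\rho^3$ throughout the family.

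Derivatives of $Q$ of order above $4k$ vanish. Cauchy–Schwarz therefore gives
$$|\nabla V|\le2V,\qquad\|\nabla^2V\|_{\rm op}\le4V .$$
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $\chi=\psi(\log V/\log\rho)$, with $\chi=1$ where $V=0$. Then:

- $|\nabla\chi|+\|\nabla^2\chi\|_{\rm op}\le C/\log(1/\rho)\to0$ on all of $\mathbb R^d$;
- $\chi=1$ on $\{V<\rho^2\}$, which has measure at least $1-\rho$;
- on the support of $\chi$ we have $Q\le\sqrt\rho$, so $|\nabla P|^2=k+o(1)$ and $\|\nabla^2P\|_{\rm op}=o(1)$ there.

*Step 3: the densities.* Let $h=1+\chi\,(F(P)-1)$ and $f=h/\int h\,d\gamma$. We have $\inf F\le h\le\sup F$. Also $h=F(P)$ outside a set of measure $o(1)$, so $\int h\,d\gamma\to1$. Uniformly on $\mathbb R^d$,
$$\nabla h=\chi F'(P)\nabla P+o(1),\qquad\nabla^2h=\chi F''(P)\nabla P\nabla P^{\mathsf T}+o(1),$$
where the second error is in operator norm. This proves the pointwise bounds.

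The limits of the integrals follow from convergence in law. Finally, for a standard Gaussian pair $(Y,Y')$ with correlation in $[-\eta,\eta]$, the Hermite expansion gives $\mathbb EF(Y)F(Y')\le1+\eta\operatorname{Var}F$. This proves the bound on $\int f_if_l\,d\gamma$. ∎

### B.2 Proof of Lemma 3.11

There are at most $(C(d+W))^{CW}$ architectures with at most $W$ nonzero parameters. Suppose that $v$ and $v'$ share an architecture and that their parameters differ by at most $\zeta$. Induction on the depth gives
$$|v(x,t)-v'(x,t)|_\infty\le\zeta(2WB)^D(1+|x|+t).$$

The sampler (1), started from $\gamma$, is a stationary OU process plus a term with coordinates bounded by $2B$. Hence $\mathbb E|\hat y_t|^2\le CdB^2$. By Girsanov's theorem and $T\le B$, the KL divergence between the two path laws is at most $C\zeta^2(2WB)^{2D}d^2B^3$.

By Pinsker's inequality, $\zeta=\beta(dWB)^{-C'D}$ gives total variation at most $\beta$. For each architecture, divide $[-B,B]^W$ into cubes of side $\zeta$. ∎

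### B.3 Proof of Theorem 3.2

We first choose $F$ as in Lemma 3.10, with $\Delta:=\int F\log F\,d\gamma_1-\varepsilon>0$, so that the resulting targets belong to $\mathcal T_d$ for large $d$.

In case (a), take $b>0$ with $2\varepsilon<b^2<\min(J/k,\log M)$, and let $F(y)\propto\exp(bR\tanh(y/R))$. Then $k\int F'^2/F\,d\gamma_1\le kb^2<J$. As $R\to\infty$, dominated convergence gives
$$\int F\log F\,d\gamma_1\to b^2/2>\varepsilon,\qquad\int F^2d\gamma_1\to e^{b^2}<M.$$
Fix a large $R$.

In case (b), let $F(y)=1+\frac13\sin(y\sqrt{\lambda/k})$. Then $F\ge\frac23$, and both $\sqrt k\|F'\|_\infty$ and $k\|F''\|_\infty$ are at most $L/3$. Since $\Phi(s,1)\ge\frac38(s-1)^2$ for $s\le\frac43$,
$$\int F\log F\,d\gamma_1\ge\frac{1-e^{-2\lambda/k}}{48}\ge\frac{1-e^{-120\varepsilon}}{48}\ge\frac{60(1-e^{-2})}{48}\,\varepsilon>\varepsilon .$$

The rest is a Fano-type argument. Choose $\eta\in(0,1)$ and an integer $n$ with $(\eta+1/n)\operatorname{Var}F\le\Delta/4$. Choose $\beta\in(0,1)$ with $n\beta\le\Delta/4$. We claim that, for large $d$, a single cell of Lemma 3.11 achieves error $\varepsilon$ for fewer than $n$ targets of Lemma 3.10.

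Suppose instead that $\mathrm{KL}(f_i\gamma\|\mu_i)\le\varepsilon$ for $i=1,\dots,n$, where the laws $\mu_i$ come from one cell. Let $\bar f=\frac1n\sum_if_i$ and $\varphi_i=f_i/\bar f$. Then
$$\int\bar f\log\bar f\,d\gamma\le\|\bar f\|_2^2-1\le\Delta/4+o(1).$$
We have $0<\varphi_i\le n$ and $\frac1n\sum_i\varphi_i=1$. Comparing each $\mu_i$ with $\mu_1$ gives $\frac1n\sum_i\int\varphi_i\,d\mu_i\le1+n\beta$.

The variational formula for entropy gives
$$\mathrm{KL}(f_i\gamma\|\mu_i)\ge\int f_i\log\varphi_i\,d\gamma+1-\int\varphi_i\,d\mu_i .$$
Averaging over $i$, we obtain
$$\varepsilon\ge\frac1n\sum_i\int f_i\log f_i\,d\gamma-\int\bar f\log\bar f\,d\gamma-n\beta\ge\varepsilon+\frac\Delta2-o(1).$$
This is false for large $d$, which proves the claim.

A family of networks that serves all of $\mathcal T_d$ must therefore satisfy
$$n\exp\big(CWD\log(dWB/\beta)\big)\ge\tfrac14\exp\Big(\tfrac{\eta^2}2\tbinom dk\Big).$$
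The numbers $n,\eta,\beta$ do not depend on $d$, so the theorem follows. ∎

## C Neural Network Approximation

### C.1 Proofs of Lemmas 3.12–3.14

*Proof of Lemma 3.12.* Let $q_t$ be the marginals of the forward process started from $\pi_g$. The identity
$$\nabla U_tg(x)=e^{-t}\sigma_t^{-1}\,\mathbb E[Z\,g(e^{-t}x+\sigma_tZ)]$$
shows that $s^g_t$ is bounded uniformly for $t\ge t_0>0$. Apply (2) with target $p_{t_0}$, field $s^g_{t_0+t}$ and initial law $q_{t_0+T}$.

Then $\mathbf P$ and $\mathbf Q$ are reversals of forward processes with the same transition kernel, started from $p_{t_0}$ and $q_{t_0}$. Hence
$$\int_{t_0}^{t_0+T}\!\!\int|s_t-s_t^g|^2dp_t\,dt\le\mathrm{KL}(p_{t_0}\|q_{t_0})\le\mathrm{KL}(\pi\|\pi_g).$$
Let $T\to\infty$ and $t_0\to0$. ∎

*Proof of Lemma 3.13.* Put $b=\mathbb E\Psi/\mathbb EY$. The error equals $\sum_i(\Psi_i-bY_i)/\sum_iY_i$. The numerator has independent centred terms, and the denominator is at least $aN$. Moreover,
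$$|b|^2\,\mathbb EY^2\le\frac{\mathbb E|\Psi|^2}{(\mathbb EY)^2}\cdot\frac2a\,\mathbb EY\le\frac2{a^2}\,\mathbb E|\Psi|^2 .$$
So the mean square error is at most $2(1+2a^{-2})\,\mathbb E|\Psi|^2/(a^2N)$, which gives the claim since $a\le1$. ∎

*Proof of Lemma 3.14.* Let $\chi_0$ be the trapezoidal function that equals $1$ on $[2\tau,T_1-1]$ and $0$ outside $[\tau,T_1]$. Put
$$\chi(x,t)=\Big(\chi_0(t)-\sum_j(|x_j|-r)_+\Big)_+ .$$
Let $v_j$ be $w_j$ clipped to $[-R\chi,R\chi]$. ReLU nodes compute this exactly.

We have $v=w$ on $\Omega_0=[-r,r]^d\times[2\tau,T_1-1]$, and $v=0$ outside $\Omega$. Elsewhere $v_j$ lies between $0$ and $w_j$, so $|s-v|^2\le|s|^2+|s-w|^2$. It remains to bound the integral of $|s|^2$ outside $\Omega_0$ by $4\delta$.

By (3), the times $t\le2\tau$ contribute at most $2\delta$, and the times $t\ge T_1-1$ contribute at most $\delta/2$. For the spatial tail, Cauchy–Schwarz and $\|U_tf\|_2^2\le M$ give
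$$m_4:=\sup_t\mathbb E|x_t|^4\le\sqrt{M\,\mathbb E|Z|^8}\le11\sqrt M\,d^2.$$
Tweedie's formula reads $s_t(x_t)=e^{-t}\sigma_t^{-2}\,\mathbb E[x_0-e^{-t}x_t\mid x_t]$. By the Jensen, Cauchy–Schwarz and Markov inequalities,
$$\mathbb E\big[|s_t(x_t)|^2;\,|x_t|>r\big]\le4e^{-2t}\sigma_t^{-4}m_4/r^2 .$$
For $t\ge\tau$ we have $\sigma_t^2\ge\tau$. The integral over these times is thus at most $22\sqrt M\,d^2/(\tau r)^2\le\delta$. ∎

### C.2 Arithmetic with ReLU networks

Let $R\ge3$. Consider the product on $[-R,R]^2$, the functions $1/y$ and $\sqrt y$ on $[1/R,R]$, and $e^{-t}$ on $[0,R]$. Each can be approximated within $1/R$ by a ReLU network whose size, depth and logarithm of the largest parameter are at most $C\log^CR$.

For the product this is Proposition 3 of Yarotsky (2017). The other functions follow, with $n=O(\log R)$, from
$$\frac1y\approx\frac1R\prod_{j<n}\Big(1+(1-y/R)^{2^j}\Big),\qquad e^{-t}\approx(1-t/2^n)^{2^n},$$
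and from $n$ steps of the iteration $z\mapsto(z+y/z)/2$ started at $R$. Each of the $O(\log R)$ steps amplifies errors by at most $R^{O(1)}$. It therefore suffices to perform each step to accuracy $\exp(-C\log^2R)$.

Now consider a circuit of bounded depth made of these gates and affine gates, with $E\le R$ wires. Suppose that its coefficients and intermediate values are bounded by $R$, and that the arguments of its reciprocals and square roots are at least $1/R$. Replace each gate by a network as above, with a sufficiently large fixed power of $R$ in place of $R$. This approximates the circuit within $1/R$ using $E\,\mathrm{polylog}\,R$ parameters. The depth and the logarithm of the largest parameter are $\mathrm{polylog}\,R$.

### C.3 Proof of Theorem 3.1

If $k=0$, then $J/2<\varepsilon$, and $v=0$ works by (3). Suppose that $k\ge1$. In this proof, constants depend only on $J,M,\varepsilon$.

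Since $\varepsilon>J/(2(k+1))$, we may choose $\delta\in(0,\frac12]$ such that $\varepsilon_1=J/(2(k+1))+\delta$ satisfies
$$(\sqrt{\varepsilon_1}+2\sqrt\delta)^2+5\delta\le\varepsilon .$$
Proposition 3.8 provides $g=\theta(Q)$, where $Q=G(P_1,\dots,P_m)$. By Lemma 3.12, $\|s-s^g\|_\Omega^2\le\varepsilon_1$.

*A bounded number of samples suffices.* By hypercontractivity, $Q$ has bounded degree and bounded $L^2$ norm. Using (6), we get $\|\nabla g\|_4\le\|\nabla Q\|_4\le C$.

Draw independent $z_1,\dots,z_N\sim\gamma$ and set
$$\tilde w(x,t)=e^{-t}\,\frac{\sum_i\nabla g(e^{-t}x+\sigma_tz_i)}{\sum_ig(e^{-t}x+\sigma_tz_i)} .$$
Since $\nabla U_tg=e^{-t}U_t\nabla g$, Lemma 3.13 and Cauchy–Schwarz give
$$\mathbb E\|\tilde w-s^g\|_\Omega^2\le\frac6{a^4N}\int_0^\infty e^{-2t}\!\int U_t(|\nabla g|^2)\,U_tf\,d\gamma\,dt\le\frac{3\sqrt M\,\|\nabla g\|_4^2}{a^4N}.$$
Choose $N$, independently of $d$, so that this is at most $\delta/3$. By Markov's inequality we can fix points with $\|\tilde w-s^g\|_\Omega^2\le\delta$ and $\sum_i|z_i|^2\le3Nd$.

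*The circuit.* At each of the $N$ points $e^{-t}x+\sigma_tz_i$, compute all monomials of degree at most $k$. This takes at most $(d+1)^k$ products and depth $k$. Affine gates with $O(d^k)$ wires then give every $P_l$ and every coordinate of $\nabla P_l$. A further $O(d)$ wires give
$$g=\theta(Q),\qquad\nabla g=(1+aQ)^{-2}\sum_l(\partial_lG)(P)\,\nabla P_l,$$
and finally $\tilde w$.

The circuit has $O(d^k)$ wires and bounded depth. The monomial coefficients of the $P_l$ are at most $(3d)^C$, because their Hermite coefficients are at most $1$. On $\Omega$, all intermediate values are therefore at most $(3d)^C$. The arguments of reciprocals are at least $a$, and the argument of the square root is $\sigma_t^2\ge\tau$.

Appendix C.2 now gives a network $w$ of the required size with $\|w-\tilde w\|_\Omega^2\le\delta$, bounded by $(3d)^C$ on $\Omega$. Lemma 3.14 yields $v\in\mathcal N_d(\Lambda d^k,\Lambda,e^\Lambda)$ with
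$$\mathcal L_\pi(v)\le(\sqrt{\varepsilon_1}+2\sqrt\delta)^2+4\delta\le\varepsilon-\delta .$$
For $T\ge T_1$, the sampling bound follows from (4). ∎

### C.4 Proof of Theorem 3.4

In this proof, constants are absolute. Take $a=(\varepsilon/(100M))^2$, $\delta=\varepsilon/100$ and $g=\theta(\hat f)$. Lemma 3.12 and Lemma 3.9(ii)–(iii) give
$$\mathcal L_\pi(s^g)\le(2+\log(2/a^2))\delta_0+8M\sqrt a\le0.05\varepsilon+0.08\varepsilon\le\varepsilon/4 .$$

We have no bound on the Lipschitz constant of $\hat f$. We therefore approximate the inputs to $\hat f$ before drawing the sample.

Put $H(y,\sigma)=\mathbb E\,g(y+\sigma Z)$, so that $s_t^g(x)=e^{-t}(\nabla_y\log H)(e^{-t}x,\sigma_t)$. Differentiate the Gaussian kernel and use $a\le g\le2/a$. This shows that $\nabla_y\log H$ is $(d/(a\tau))^C$-Lipschitz on $\mathbb R^d\times[\sqrt\tau/2,2]$.

By Appendix C.2, there are networks $\hat y(x,t)\approx e^{-t}x$ and $\hat\sigma(t)\approx\sigma_t$, with $\sigma_t/2\le\hat\sigma\le2$ on $\Omega$, such that
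$$\tilde s=e^{-t}(\nabla_y\log H)(\hat y,\hat\sigma)\qquad\text{satisfies}\qquad\|\tilde s-s^g\|_\Omega^2\le\delta .$$

Apply Lemma 3.13 with $Y=g(\hat y+\hat\sigma Z)$ and $\Psi=e^{-t}\hat\sigma^{-1}ZY$. Then $\mathbb E\Psi/\mathbb EY=\tilde s$ and $\mathbb E|\Psi|^2\le16a^{-2}d\,e^{-2t}\sigma_t^{-2}$. Also $\int_\tau^\infty e^{-2t}\sigma_t^{-2}dt\le\frac12\log(1/\tau)$. Take
$$N=\lceil144\,a^{-6}d\,\delta^{-1}\log(1/\tau)\rceil .$$
By Markov's inequality there are points with $\sum_i|z_i|^2\le3Nd$ for which
$$\tilde w=\frac{e^{-t}}{\hat\sigma}\cdot\frac{\sum_iz_i\,g(\hat y+\hat\sigma z_i)}{\sum_ig(\hat y+\hat\sigma z_i)}\qquad\text{satisfies}\qquad\|\tilde w-\tilde s\|_\Omega^2\le\delta .$$

The inputs $\hat y+\hat\sigma z_i$ are linear in $(\hat y,\hat\sigma)$, so the $N$ copies of $\hat f$ receive them exactly. Each output may be clipped at a level $R$, which changes the value of $\theta$ by at most $1/(a^2R)$. The remaining operations fall under Appendix C.2, with $R$ polynomial in $d,M,1+J,1/\varepsilon$.

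We obtain a network $w$ with $\|w-\tilde w\|_\Omega^2\le\delta$ and at most $CN(S+d)+(N+d)\,\mathrm{polylog}\,R$ parameters. This is within the stated bound. Lemma 3.14 then gives
$$\mathcal L_\pi(v)\le\big(\tfrac12\sqrt\varepsilon+3\sqrt\delta\big)^2+4\delta\le\varepsilon .\qquad∎$$

### C.5 Proof of Corollary 3.6

Let $K=\lceil J/\delta_0\rceil$, and let $u^K$ be the projection of $\sqrt f$ onto polynomials of degree at most $K$. By (9), $\|\sqrt f-|u^K|\|_2^2\le\delta_0/4$. Put $r_0=4\sqrt{Md}/\delta_0$. By Cauchy–Schwarz, the $\pi$-mass outside $[-r_0,r_0]^d$ is at most $\delta_0/4$.

The polynomial $(u^K)^2$ has a circuit with $O((d+1)^K)$ wires and depth $O(K)$. On $[-r_0-1,r_0+1]^d$, its coefficients and values are at most $R=(3dKr_0)^{CK}$. Compute each product to accuracy $R^{-CK}$. This gives a ReLU network $w$ within $\delta_0/16$ of $(u^K)^2$ on that cube, with at most $(d+1)^K(K\log(3dr_0))^C$ parameters.

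Set
$$\hat f=\min\Big\{w_+,\ 2R\Big(1-\sum_j(|x_j|-r_0)_+\Big)_+\Big\}.$$
Then $\hat f=w_+$ on the smaller cube, $\hat f=0$ outside the larger cube, and $0\le\hat f\le w_+$ everywhere. Therefore
$$\big\|\sqrt f-\sqrt{\hat f}\big\|_2^2\le\frac{\delta_0}4+\Big(\frac{\sqrt{\delta_0}}2+\frac{\sqrt{\delta_0}}4\Big)^2\le\delta_0 .$$
Since $K\le C(1+J/\varepsilon)\log(M/\varepsilon)$, Theorem 3.4 gives the stated bound. ∎
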